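# The number of $\ell$-controllable group shifts with $N$ inputs is $\exp(c(N)\ell^2+O(\ell))$

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A strongly controllable group shift can be built from its elementary groups, one row at a time. We ask how many group shifts this construction produces, and what most of them look like. Fix the number $N$ of inputs, so that the entropy is $\log N$, and let $\ell$ grow. For every prescription of the granule orders, we determine the logarithm of the number of $\ell$-controllable group shifts, up to algebraic conjugacy, with an error $O(\ell)$. The total number is $\exp(c(N)\ell^2+O(\ell))$, where $c(N)$ is explicit and vanishes exactly when $N$ is squarefree. For $N=p^n$ with $p$ prime and $n\ge2$, we give an asymptotic formula for the number itself. In this case almost every conjugacy class is nilpotent of class two and has generators of only two spans, $1$ and $\ell+1$. The main tool is a bound on the number of relations of an elementary group. It comes from a commutator filtration in which a generator starting at time $t$ has weight $2^t$.

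## 1. INTRODUCTION

Let $G$ be any finite group. A *group shift* $A$ is a closed, shift invariant subgroup of $G^{\mathbf Z}$. Two group shifts, possibly over different alphabets, are *conjugate* if there is an isomorphism of topological groups between them that commutes with the shift.

Suppose $A$ is $\ell$-controllable; we do not require $\ell$ to be least. For $0\le k\le\ell$, let $\gamma_k$ be the order of the Forney-Trott granule $\Gamma^{[0,k]}$, which counts the generators of span $k+1$ starting at a given time. The number of inputs is $N=\gamma_0\gamma_1\cdots\gamma_\ell$.

Mackenthun [10] reduces $A$ to an *elementary system* of finite groups, and constructs elementary systems by successive group extensions. We count the results of this construction. For $\gamma=(\gamma_0,\ldots,\gamma_\ell)$, define two numbers.

- $f(\gamma)$ is the number of conjugacy classes that contain an $\ell$-controllable group shift with granule orders $\gamma$.
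- $e(\gamma)$ is the number of isomorphism classes of time invariant elementary systems with granule orders $\gamma$, as defined in Section 2.

Then $f(\gamma)\le e(\gamma)$. Let $f(N,\ell)$ and $e(N,\ell)$ be the corresponding numbers when only $N$ and $\ell$ are prescribed. Throughout, $\ell\ge1$, and **all implied constants depend only on $N$**.

Let $p^n$ be the exact power of a prime $p$ dividing $N$. The *$p$-profile* of $\gamma$ is the list $k_1\ge\cdots\ge k_n$ in which $k$ occurs as many times as $p$ divides $\gamma_k$. Define
$$
\Psi_p(\gamma)=\frac12\max_{0\le a\le n}\ \sum_{j>a}\Bigl(\sum_{i\le a}(k_i-k_j)\Bigr)^2 .
$$

**Theorem 1.** *For every $\gamma$ with product $N$, both $\log f(\gamma)$ and $\log e(\gamma)$ equal*
$$
\sum_{p\mid N}\Psi_p(\gamma)\log p+O(\ell).
$$

**Corollary 2.** *Both $\log f(N,\ell)$ and $\log e(N,\ell)$ equal $c(N)\ell^2+O(\ell)$, where*
$$
c(N)=\frac12\sum_{p^n\| N}\ \max_{0\le a\le n}a^2(n-a)\,\log p .
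$$
*In particular, the growth in $\ell$ is faster than exponential if and only if $N$ is not squarefree.*

For a prime power $N$ we can remove the logarithm.

**Theorem 3.** *Fix a prime $p$ and $n\ge2$. Let $a$ be the integer nearest to $2n/3$, let $b=n-a$, and let $m=a(\ell+1)$. As $\ell\to\infty$, both $f(p^n,\ell)$ and $e(p^n,\ell)$ equal*
$$
\frac{p^{\,b\,m(m+1)/2}}{|GL_a(\mathbf F_p)|\,|GL_b(\mathbf F_p)|}\,\bigl(1+O(p^{-m})\bigr).
$$
*All but a proportion $O(p^{-m})$ of the conjugacy classes have the following properties.*

1. *The group is nilpotent of class two, and is a central extension of the full shift over $\mathbf F_p^a$ by the full shift over $\mathbf F_p^b$.*
2. *All $\ell$-controllable members of the class have isomorphic elementary systems, with $\gamma_\ell=p^a$ and $\gamma_0=p^b$.*

The problem of classifying group shifts up to conjugacy goes back to Kitchens [6]. He showed that a mixing group shift is topologically conjugate to a full shift, so $f(N,\ell)$ counts group structures on a single dynamical system. Granules and canonical realizations are due to Forney and Trott [3]. Algorithms that construct group shifts by extensions are given in [9, 10]. Wibmer [14] proved a Jordan-Hölder theorem that reduces the classification to an extension problem.

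The closest result on the abundance of such extensions is that of Glöckner and Willis [4]. They use shift equivariant cocycles to construct uncountably many contraction groups that are central extensions of $\mathbf F_p((t))$ by itself. The examples in our Section 5 are compact groups of the same kind. We know of no earlier asymptotic count of group shifts over arbitrary finite alphabets.

The case $\ell=0$, with $N$ growing, is the enumeration of finite groups. Higman [5] and Sims [12] showed that there are $p^{(2/27+o(1))n^3}$ groups of order $p^n$, and Pyber [11] treated general orders. Recently Su and Xia [13] gave an asymptotic formula for $p$-groups and showed that almost all of them have class two; see also Li and Qiao [8]. These results do not give ours. The branch group of $A$ can have order as large as $N^{\ell+1}$, so counting branch groups only gives a bound $\exp(O(\ell^3))$.

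We do borrow ideas from that subject. The lower bound uses groups of class two, as in [5], and the final orbit count follows the pattern of [13, Section 2]. The use of the Jacobi identity to limit structure constants is in the spirit of [12], and the reduction to Sylow subgroups is in the spirit of [11]. Weights on generators are familiar from Golod-Shafarevich theory [2]. The new ingredient is a choice of weights that turns time invariance into a sparseness property of commutators.

The paper is organized as follows. Section 2 reviews elementary systems. Section 3 proves the upper bound of Theorem 1 for $p$-groups, and Section 4 extends it to all $N$. Section 5 constructs many nonconjugate group shifts and completes the proof of Theorem 1 and Corollary 2. Section 6 proves Theorem 3, and Section 7 gives examples.

## 2. GROUP SHIFTS AND ELEMENTARY SYSTEMS

This section restates results of [3, 10] in the form that we need.

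Let $\sigma$ be the delay by one time unit. Let $X^t$ be the sequences in $A$ that are trivial before time $t$, and $Y^t$ those that are trivial after time $t$. Put $A^{[s,t]}=X^s\cap Y^t$. Then $A$ is $\ell$-controllable if and only if $A=Y^\ell X^1$. The granules are
$$
\Gamma^{[0,k]}=A^{[0,k]}/A^{[0,k-1]}A^{[1,k]}.
$$

In the time invariant case, the elementary groups in one row of an elementary system are copies of a single group. We discard the generator labels of [10] and keep the homomorphisms.

An *elementary system* $E$ is a sequence of finite groups $E_k$, $k\ge0$, trivial for $k>\ell$, with homomorphisms $\lambda,\rho:E_k\to E_{k+1}$. We require that $\lambda\rho=\rho\lambda$, and that $(\lambda,\rho)$ maps $E_k$ onto the *trellis product*
$$
F_k=\{(x,y)\in E_{k+1}\times E_{k+1}:\rho x=\lambda y\}.
$$
We call $E_k$ *row $k$*. The kernel of $E_k\to F_k$ is the *granule* $\Gamma_k$, of order $\gamma_k$. An isomorphism of systems is a sequence of group isomorphisms commuting with $\lambda$ and $\rho$. By descending induction, $\lambda$ and $\rho$ are onto, and
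$$
|E_k|=\prod_{j\ge k}\gamma_j^{\,j-k+1}\le N^{\ell+1}. \tag{1}
$$

The elementary system of $A$ is $E_k=A/Y^{k-1}X^1$, with $\rho$ induced by the identity and $\lambda$ by $\sigma$. The map to $F_k$ is onto because $(Y^{k-1}X^0)(Y^kX^1)=Y^kX^0$. By the modular law its kernel is isomorphic to $\Gamma^{[0,k]}$. The groups $E_0$ and $E_1$ are the branch group and state group of $A$.

Conversely, given $E$, let $B=B(E)$ be the group of families $\mathbf b=(b^J)$ indexed by finite intervals, where $b^{[s,t]}\in E_{t-s}$ and
$$
\lambda b^{[s,t]}=b^{[s-1,t]},\qquad \rho b^{[s,t]}=b^{[s,t+1]}.
$$
Such a family is the same as a sequence $b^t=b^{[t,t]}$ in $E_0$ with $\rho b^t=\lambda b^{t+1}$. So $B$ is a group shift. Put $\pi^J(\mathbf b)=b^J$.

**Lemma 4.**

(a) *The map $\pi^{[s,t]}$ is onto $E_{t-s}$ and has kernel $Y^{t-1}X^{s+1}$. Hence $B(E)$ is $\ell$-controllable and its elementary system is $E$.*

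(b) *We have $|B^{[s,t]}|\le N^{t-s+1}$, and $\pi^{[0,k]}$ maps $B^{[-\ell,\ell]}$ onto $E_k$.*

(c) *If $E$ is the elementary system of $A$, then $A$ is conjugate to $B(E)$.*

**Proof.** Let $I$ be an interval in row $k$, and let $g\in\Gamma_k$. Put $b^I=g$ and $b^J=1$ for $J\not\subset I$. Since each $E_j\to F_j$ is onto, we can fill in the entries $b^J$ with $J\subsetneq I$ in order of decreasing length. This gives an element of $B^I$, which we call a *generator on $I$*.

If $\mathbf b$ is trivial in all rows above $k$, its entries in row $k$ lie in $\Gamma_k$. Dividing by a convergent product of generators clears that row. So every $\mathbf b$ is a convergent product of generators.

If $b^{[s,t]}=1$, this procedure needs no generator on an interval containing $[s,t]$. Every other generator lies in $Y^{t-1}$ or $X^{s+1}$, and both groups lie in the kernel of $\pi^{[s,t]}$. The map $\pi^{[s,t]}$ is onto because $\lambda$ and $\rho$ are. This proves (a).

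Each state has $|E_0|/|E_1|=N$ outgoing branches, which gives the bound in (b). A generator with nontrivial image under $\pi^{[0,k]}$ is on an interval containing $0$, so it lies in $B^{[-\ell,\ell]}$. This proves (b).

The natural map $A\to B(E)$ is injective, because elements of $Y^{t-1}X^{t+1}$ are trivial at time $t$. It takes granule representatives to generators, and its image is closed. So it is onto, which proves (c). ∎

## 3. THE ELEMENTARY SYSTEMS OF ORDER A POWER OF $p$

In this section $N=p^n$, and the profile is $k_1\ge\cdots\ge k_n$. Cohomology has coefficients in the trivial module $\mathbf F_p$, and is continuous for infinite groups.

### 3.1 Construction by central extensions

Suppose $\gamma_j=1$ for $j<k$. Then the rows below $k$ are trellis products, and an element of $B(E)$ is determined by its entries in row $k$.

For $\omega\in H^2(E_k)$, define a system $E[\omega]$ as follows. Keep the rows above $k$, replace $E_k$ by its central extension with class $\omega$, and rebuild the lower rows as trellis products. This gives a central extension
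$$
1\to\mathbf F_p^{\mathbf Z}\to B(E[\omega])\to B(E)\to1, \tag{2}
$$
whose $t$-th coordinate has class $\omega^t=(\pi^{[t,t+k]})^*\omega$. The kernel is topologically generated by the shifts of one element of $B(E[\omega])^{[0,k]}$. By lifting row $k$ entry by entry, with $1$ lifted to $1$, we see that $B(E[\omega])^I$ maps onto $B(E)^I$ for every interval $I$.

The lowest nontrivial granule of a system of $p$-groups contains a subgroup of order $p$ that is central in its row. We can divide this subgroup out and rebuild the lower rows. So, up to isomorphism, every system with the given profile is the last term of a chain
$$
E(0)=1,\qquad E(j)=E(j-1)[\omega_j],\qquad \omega_j\in H^2(Q_j),\qquad Q_j=E(j-1)_{k_j}.
$$
We call $(\omega_1,\ldots,\omega_n)$ a *construction*, and write $B(j)=B(E(j))$. It suffices to bound the number of constructions.

### 3.2 The relations of an elementary group

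For a general $p$-group $Q$ with $d$ generators, $\dim H^2(Q)$ can exceed $\binom{d+1}2$ by an amount quadratic in $\log|Q|$. For the quotients of a group shift, the excess is only linear.

**Lemma 5.** *Let $B=B(E)$, with $N=p^n$. Let $g_1,\ldots,g_r$, $r\le n$, be finitely supported elements whose shifts generate a dense subgroup of $B$. Let $Q$ be a finite continuous quotient of $B$ in which $\sigma^tg_i$ has nontrivial image for at most $d$ pairs $(i,t)$. Then*
$$
\dim H^2(Q)\le\binom{d+1}2+2n^2(n+1)\log_p|Q| .
$$

**Proof.** Call each pair $(i,t)$ a *letter*, with value $\sigma^tg_i$ and weight $2^t$. The weight of an iterated commutator of letters is the sum of the weights of its entries.

Let $H$ be a locally finite $p$-group generated by values of the letters. For real $w>0$, let $H_w$ be generated by the values of the letters and iterated commutators of weight at least $w$. Put $H_{w+}=\bigcup_{w'>w}H_{w'}$. The identity $c^z=c[c,z]$ shows that $H_w$ is normal. It follows that $[H_w,H_{w'}]\le H_{w+w'}$. Therefore
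$$
L(H)=\bigoplus_w H_w/H_{w+}
$$
is a graded Lie ring, by the usual construction [7], and it is generated by the letters. If $H$ is finite and only finitely many letters have nontrivial value, then $|L(H)|=|H|$.

*The weights are sparse.* Let $D\le B$ be generated by the letters. Then $D_{2w}=\sigma D_w$. We claim that
$$
[D_w:D_{2w}]\le p^n. \tag{3}
$$
Take $u_1,\ldots,u_s\in D_w$ in distinct cosets of $\sigma D_w$, and choose $R$ so that all lie in $B^{[-R,R]}$. The $s^T$ products
$$
u_{i_0}\,\sigma(u_{i_1})\cdots\sigma^{T-1}(u_{i_{T-1}})
$$
are distinct and lie in $B^{[-R,R+T-1]}$. By Lemma 4(b), $s^T\le p^{n(2R+T)}$. Letting $T\to\infty$ proves (3).

Let $\Omega=\{w:D_w\ne D_{w+}\}$. Then $2\Omega=\Omega$, so by (3), $\Omega$ is a union of at most $n$ geometric progressions of ratio $2$. Fix $w\in\Omega$, and consider those $w'\in\Omega$ with $w+w'\in\Omega$.

- If $w'\le w$, then $w+w'\in\Omega\cap(w,2w]$. This allows at most $n$ values of $w'$.
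- If $w'>w$, then $1+w/w'$ is a ratio of two elements of $\Omega$ and lies in $(1,2)$. This allows at most $n^2$ values.

Now $Q_w$ is the image of $D_w$, so $L=L(Q)$ is supported on $\Omega$. At most $n$ letters have any given weight. Therefore:

$(*)$ *For each homogeneous $u\in L$, at most $n^2(n+1)$ letters $z$ have $[u,z]\ne0$.*

*Counting relations.* Write $Q=\mathcal F/\mathcal R$, where $\mathcal F$ is free on the letters that are nontrivial in $Q$. Put
$$
\tilde Q=\mathcal F/\mathcal R^p[\mathcal R,\mathcal F],\qquad \mathcal M=\mathcal R/\mathcal R^p[\mathcal R,\mathcal F].
$$
Then $\tilde Q$ is a finite $p$-group, and the five term exact sequence gives $\dim H^2(Q)\le\dim\mathcal M$.

Let $\tilde L=L(\tilde Q)$. The kernel of $\tilde L\to L$ is the graded group of $\mathcal M$. So it is central, has exponent dividing $p$, and has order $|\mathcal M|$. Hence $\dim\mathcal M$ is at most the size of any additive generating set of $\tilde L$.

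The additive group $[L,L]$ is generated by at most $\log_p|Q|$ elements $[u,z]$, with $u$ homogeneous and $z$ a letter. Lift each of these $u$ to a homogeneous element of $\tilde L$. Since the kernel of $\tilde L\to L$ is central, $\tilde L$ is additively generated by the letters, the brackets of two letters, and the elements
$$
[[u,z],z']=[[u,z'],z]+[u,[z,z']],
$$
where $(u,z)$ is one of the chosen pairs and $z'$ is a letter. The right side vanishes unless $[u,z']$ or $[z,z']$ is nonzero in $L$. By $(*)$, this leaves at most $2n^2(n+1)$ letters $z'$ for each pair. ∎

### 3.3 The number of constructions

Call step $j$ of a construction *split* if $\omega_j$ pulls back to zero on the finite group $B(j-1)^{[-\ell,\ell]}$. Let $S$ be the set of split steps.

**Lemma 6.** *Given the earlier steps, at most $N^{2\ell+1}$ classes $\omega_j$ are split. If step $j$ is not split, the kernel in (2) lies in the Frattini subgroup of $B(j)$.*

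**Proof.** By Lemma 4(b), $Q_j$ is a quotient of $B(j-1)^{[-\ell,\ell]}$ by a subgroup of order at most $N^{2\ell+1}$. By the five term sequence, every split class is the transgression of a homomorphism from this subgroup to $\mathbf F_p$. This gives the first statement.

Suppose that a continuous homomorphism $B(j)\to\mathbf F_p$ is nonzero on the kernel in (2). Its restriction is a finite nonzero combination of coordinates, with coefficients $c_t$ say. Then $\sum_tc_t\omega_j^t=0$ in $H^2(B(j-1))$.

A nonzero Laurent polynomial over $\mathbf F_p$ divides $z^T-1$ for some $T>0$. Hence $\omega_j^0=\omega_j^T=\omega_j^{2T}=\cdots$. But $\omega_j^t$ restricts to zero on $B(j-1)^{[-\ell,\ell]}$ when $t>\ell$. So the step is split. ∎

By induction on $j$, Lemma 6 shows that $B(j-1)$ is topologically generated by the shifts of elements $g_i\in B(j-1)^{[0,k_i]}$, one for each $i\in S$ with $i<j$. The element $\sigma^tg_i$ is trivial in $Q_j$ unless $[t,t+k_i]\supset[0,k_j]$. This inclusion holds for $k_i-k_j+1$ values of $t$. Lemma 5 and (1) now give
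$$
\dim H^2(Q_j)\le\frac12\Bigl(\sum_{i\in S}(k_i-k_j)_+\Bigr)^2+O(\ell), \tag{4}
$$
where $x_+=\max(x,0)$. We use Lemma 6 at the split steps and (4) at the others. This gives the following.

**Theorem 7.** *There are at most $p^{\Psi(S)+O(\ell)}$ constructions with a given profile and a given set $S$ of split steps, where*
$$
\Psi(S)=\frac12\sum_{j\notin S}\Bigl(\sum_{i\in S}(k_i-k_j)_+\Bigr)^2 .
$$
*Consequently $e(\gamma)\le p^{\Psi_p(\gamma)+O(\ell)}$ when $N=p^n$.*

**Proof.** Only the last statement remains. Let $|S|=a$. The $h$-th smallest element of $S$ is at least $h$, and the $h$-th smallest element of its complement is at most $a+h$. Since the profile is nonincreasing, comparison term by term gives $\Psi(S)\le\Psi(\{1,\ldots,a\})\le\Psi_p(\gamma)$. There are $2^n$ sets $S$. ∎

## 4. THE SYLOW SUBSYSTEMS

Now let $N$ be arbitrary. A *Sylow $p$-subsystem* of $E$ is a sequence of Sylow $p$-subgroups $P_k\le E_k$ that forms an elementary system under $\lambda$ and $\rho$.

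**Lemma 8.** *Every elementary system has a Sylow $p$-subsystem. Its profile is the $p$-profile of $\gamma$.*

**Proof.** Suppose the rows above $k$ have been chosen. Their trellis product $F_k(P)$ is a subgroup of $F_k$ of order $|P_{k+1}|^2/|P_{k+2}|$, so it is a Sylow subgroup of $F_k$. Let $P_k$ be a Sylow $p$-subgroup of the preimage of $F_k(P)$ in $E_k$. Then $P_k$ is Sylow in $E_k$, maps onto $F_k(P)$, and meets $\Gamma_k$ in a Sylow subgroup. ∎

We use two standard facts [1, IV.6 and III.10]. First, the equivalence classes of extensions of $F$ by $\Gamma$ with a given outer action, if there are any, form a torsor under $H^2(F,Z(\Gamma))$, compatibly with restriction to subgroups. Second, a class in this group is zero if it restricts to zero on one Sylow subgroup of $F$ for each prime.

**Theorem 9.** *Fix a system of $p$-groups for each prime $p\mid N$. Up to isomorphism, at most $\exp(O(\ell))$ elementary systems with $N$ inputs have these as Sylow subsystems.*

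**Proof.** We count systems $E$ together with embeddings $\iota$ of the given systems $P$ as Sylow subsystems, row by row from the top. If $\gamma_k=1$, there is nothing to choose in row $k$. At most $\log_2N$ rows remain, so it suffices to show that each allows $\exp(O(\ell))$ choices.

The higher rows determine $F_k$ and the maps $P_k\to F_k$. Choose the following data:

- the group $\Gamma=\Gamma_k$, with the embeddings of the granules $\Gamma_k(P)$;
- the outer action $F_k\to\mathrm{Out}\,\Gamma$;
- for each prime, the conjugation action $P_k\to\mathrm{Aut}\,\Gamma$.

By (1), $F_k$ and $P_k$ have $O(\ell)$ generators, while $|\Gamma|\le N$. So there are $\exp(O(\ell))$ choices.

Suppose two extensions of $F_k$ by $\Gamma$, with embeddings $\iota$ and $\iota'$, have the same data. Then
$$
g\,\iota(x)\mapsto g\,\iota'(x),\qquad g\in\Gamma,\ x\in P_k,
$$
is an equivalence between their restrictions to the Sylow subgroup $F_k(P)$. This holds for every prime, so the two extensions are equivalent. Thus the data determine $E_k$ as an extension of $F_k$.

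Finally, each embedding $P_k\to E_k$ lifts a known map to $F_k$. There are at most $N$ choices for the image of each of $O(\ell)$ generators. ∎

Theorem 7, Lemma 8 and Theorem 9 prove the upper bound in Theorem 1.

## 5. THE STANDARD GROUP SHIFTS

### 5.1 The construction

Fix $p$, a profile $k_1\ge\cdots\ge k_n$, and $a$, and put $b=n-a$. Below, $i\le a<j$. Let
$$
V=\prod_{i,t}\mathbf F_p\,x_i^t,\qquad W=\prod_{j,t}\mathbf F_p\,y_j^t,
$$
with $\sigma$ raising $t$ by one. We attach the interval $[t,t+k_i]$ to $x_i^t$, and the interval $[t,t+k_j]$ to $y_j^t$. Let $V_j$ be the quotient of $V$ that keeps the coordinates whose intervals contain $[0,k_j]$. Its dimension is
$$
m_j=\sum_{i\le a}(k_i-k_j+1).
$$

Choose $\omega_j\in H^2(V_j)$ for each $j>a$, with a normalized cocycle $c_j$. Define the group $B_\omega$ on the set $V\times W$ by
$$
(v,w)(v',w')=\Bigl(v+v',\ w+w'+\sum_{j,t}c_j(\sigma^{-t}v,\sigma^{-t}v')\,y_j^t\Bigr).
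$$

The coordinates whose intervals contain $[0,k]$ define a quotient group $E_k$. Let $\rho$ forget the coordinates whose intervals do not contain $[0,k+1]$. Let $\lambda$ do the same after applying $\sigma$. The granule $\Gamma_k$ consists of the coordinates with interval exactly $[0,k]$. So $E$ is an elementary system with the given profile, and $B(E)=B_\omega$. Changing $c_j$ by a coboundary gives an isomorphic system. We call these systems *standard*.

Recall that $\dim H^2(V_j)=\binom{m_j+1}2$. A class $\omega_j$ is determined by its commutator form $\beta_j$ and its $p$-th power map. For uniformly random $\omega_j$, the form $\beta_j$ is a uniformly random alternating form. Put $\beta_j^t(v,v')=\beta_j(\sigma^{-t}v,\sigma^{-t}v')$.

Call $\omega$ *rigid* if $a,b\ge1$ and each of the two families of $ab$ functionals
$$
\bigl\{\beta_j^0(x_i^0,\cdot)\bigr\}_{i,j}\qquad\text{and}\qquad\bigl\{\beta_j^{-k_j}(x_i^{-k_i},\cdot)\bigr\}_{i,j}
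$$
is linearly independent.

**Lemma 10.** *If $a,b\ge1$, the proportion of $\omega$ that are not rigid is at most $2p^{\,ab+1-\min m_j}$.*

**Proof.** A nontrivial relation in the first family has the form $\sum_j\beta_j(v_j,\cdot)=0$, where some $v_j$ is nonzero in $V_j$. For this $j$, the functional $\beta_j(v_j,\cdot)$ is uniformly distributed over $p^{m_j-1}$ values and is independent of the other terms. There are fewer than $p^{ab}$ possible relations. The second family is treated in the same way. ∎

### 5.2 Conjugacies

Let $V_0$ be the finitely supported part of $V$. Let $W^*$ be the continuous dual of $W$, with basis $\eta_j^t$ dual to $y_j^t$. We give $\eta_j^t$ the interval of $y_j^t$.

**Lemma 11.** *Let $\omega$ and $\omega'$ be rigid, with the same profile and the same $a$. Let $U$ be an elementary abelian $p$-group shift, and let $\phi:B_\omega\times U\to B_{\omega'}\times U$ be a conjugacy. After composition with a power of $\sigma$, the map $\phi$ induces shift commuting automorphisms of $V_0$ and $W^*$ with the following properties.*

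1. *The image of $x_i^0$ involves only basis vectors whose intervals lie in $[0,k_i]$.*
2. *The image of $\eta_j^0$ involves only basis vectors whose intervals contain $[0,k_j]$.*
3. *These two automorphisms and $\omega$ determine $\omega'$.*

**Proof.** For $\chi\in W^*$, put $\beta_\chi(v,v')=\chi([v,v'])$. For nonzero $v\in V_0$, let $v_-$ be the least left endpoint and $v_+$ the greatest right endpoint of the intervals occurring in $v$. For nonzero $\chi$, let $\chi_-$ be the greatest left endpoint and $\chi_+$ the least right endpoint of the intervals occurring in $\chi$. We claim that
$$
\{u\in\mathbf Z:\beta_\chi(\sigma^uv,\cdot)\ne0\}\quad\text{has maximum }\chi_--v_-\text{ and minimum }\chi_+-v_+. \tag{5}
$$

Indeed, $\beta_j^t(x_i^s,\cdot)=0$ unless the interval of $x_i^s$ contains that of $y_j^t$. So all terms vanish when $u+v_->\chi_-$. When $u+v_-=\chi_-$, only the terms with both left endpoints equal to $\chi_-$ remain. Their sum is nonzero by the first rigidity condition. The second condition gives the minimum in the same way.

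Let $\Delta$ be the subgroup of finitely supported elements of $B_\omega\times U$. It consists of the elements whose shifts tend to $1$ in both directions, so it is respected by conjugacies. By (5), $\Delta/Z(\Delta)=V_0$, and the closure of the commutator subgroup is $W$. Thus $\phi$ induces automorphisms $v\mapsto\hat v$ of $V_0$ and $\chi\mapsto\hat\chi=\chi\circ\phi^{-1}$ of $W^*$, and
$$
\beta'_{\hat\chi}(\hat v,\hat v')=\beta_\chi(v,v').
$$

By (5), $\hat\chi_\pm-\hat v_\pm=\chi_\pm-v_\pm$ for all nonzero $v$ and $\chi$. Hence there are constants $c_\pm$ with
$$
\hat v_\pm=v_\pm+c_\pm,\qquad \hat\chi_\pm=\chi_\pm+c_\pm .
$$
The minimum of $v_+-v_-$ over all nonzero $v$ is $k_a$, and $v\mapsto\hat v$ is a bijection. So $c_+=c_-$, and composing with a shift makes both zero. This proves 1 and 2.

The conjugacy respects commutators and $p$-th powers, and both depend only on classes in $V_0$. This proves 3. ∎

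**Proof of Theorem 1.** It remains to bound $f(\gamma)$ from below. First let $N=p^n$, and choose $a$ attaining the maximum in $\Psi_p(\gamma)$.

Remove from the profile every $j>a$ with $m_j<n^2+3$. Let $U$ be the elementary abelian standard group shift whose profile consists of the removed entries. These entries contribute $O(1)$ to $\Psi_p(\gamma)$. If no $j>a$ remains, the required bound follows from $f(\gamma)\ge1$.

Otherwise, by Lemma 10, at least half of the tuples $\omega$ for the remaining profile are rigid. Since $\binom{m_j+1}2\ge m_j^2/2$, there are at least $p^{\Psi_p(\gamma)-O(1)}$ rigid tuples. Each $B_\omega\times U$ has granule orders $\gamma$. By Lemma 11, a conjugacy class contains $B_\omega\times U$ for at most $p^{n^2(\ell+1)}$ rigid $\omega$. So $f(\gamma)\ge p^{\Psi_p(\gamma)-O(\ell)}$.

For general $N$, take direct products of these examples over the primes $p\mid N$. Granule orders multiply. The factor for $p$ is the set of $p$-elements of the product, so it is respected by conjugacies. ∎

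**Proof of Corollary 2.** We have $\Psi_p(\gamma)\le\frac12\ell^2\max_aa^2(n-a)$. Equality holds for a profile consisting of the best number of entries $\ell$, followed by zeros. There are at most $(\ell+1)^{\log_2N}$ vectors $\gamma$. ∎

## 6. THE TYPICAL GROUP SHIFT

In this section $N=p^n$ with $n\ge2$, and $a,b,m$ are as in Theorem 3. The difference $(h+1)^2(n-h-1)-h^2(n-h)$ is positive when $3h\le2n-2$ and negative otherwise. So $a$ is the unique integer maximizer of $h^2(n-h)$ on $[0,n]$. Put
$$
M=b\binom{m+1}2=\tfrac12a^2b\,\ell^2+O(\ell).
$$
A family is *negligible* if it has $O(p^{M-m})$ members. The *extremal profile* consists of $a$ entries $\ell$ and $b$ entries $0$.

We first show that a large commutator rank prevents any further extension from having class three.

**Lemma 12.** *Let $Q$ be a central extension of $\bar V$ by $Z$, both finite elementary abelian $p$-groups. Suppose that for every nonzero functional $\chi$ on $Z$, the form $\chi([\cdot,\cdot])$ on $\bar V$ has rank greater than $2\dim Z$. Then every class in $H^2(Q)$ is pulled back from $H^2(\bar V)$.*

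**Proof.** The hypothesis implies $Z=[Q,Q]$. Let $\tilde Q$ be a central extension of $Q$ by $C=\mathbf F_p$, and let $\tilde Z$ be the preimage of $Z$. Commutation in $\tilde Q$ gives a bilinear map $\langle\cdot,\cdot\rangle:Z\times\bar V\to C$. The Hall-Witt identity gives
$$
\langle[u,v],w\rangle+\langle[v,w],u\rangle+\langle[w,u],v\rangle=0 .
$$

The subspace $V'=\{w:\langle Z,w\rangle=0\}$ has codimension at most $\dim Z$. Suppose $w\notin V'$, and put $\chi=\langle\cdot,w\rangle$. The identity shows that $\chi([\cdot,\cdot])$ vanishes on $V'\times V'$. So this form has rank at most $2\dim Z$, a contradiction. Hence $\tilde Z$ is central in $\tilde Q$.

Now $[g,h]^p=[g^p,h]=1$ for all $g,h\in\tilde Q$. So $\tilde Z=C[\tilde Q,\tilde Q]$ is elementary abelian, say $\tilde Z=C\times Z'$. Then $\tilde Q$ is the pullback of the extension $\tilde Q/Z'$ of $\bar V$. ∎

**Theorem 13.** *Apart from a negligible family of isomorphism classes, every elementary system with $p^n$ inputs is standard, with the extremal profile and the given $a$.*

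**Proof.** We discard negligible families of constructions in four stages.

*The profile is nearly extremal.* There are at most $2^n(\ell+1)^n$ choices of a profile and a set $S$. If $|S|\ne a$, then $\Psi(S)\le\frac12(a^2b-1)\ell^2$.

Suppose $|S|=a$, and let $K<\ell$. If $k_i-k_j<\ell-K$ for some $i\in S$ and $j\notin S$, then
$$
\Psi(S)\le\tfrac12(b-1)a^2\ell^2+\tfrac12(a\ell-K)^2\le\tfrac12a^2b\,\ell^2-\tfrac12K\ell .
$$
Fix $K$ large enough in terms of $N$. By Theorem 7, all these constructions together are negligible. So we may assume that
$$
S=\{1,\ldots,a\},\qquad k_a\ge\ell-K,\qquad k_{a+1}\le K .
$$
This leaves $O(1)$ profiles.

*The first $a$ steps are trivial.* Suppose $j\le a$ and $B(j-1)$ is elementary abelian. Then the surjection $B(j-1)^{[-\ell,\ell]}\to Q_j$ has a homomorphic section. As step $j$ is split, $\omega_j=0$. By induction, $E(a)$ is the standard system with group shift $V$.

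*The remaining steps are standard.* Call a standard system $E(j)$ *regular* if every nontrivial linear combination of the forms
$$
\beta_h^t,\qquad a<h\le j,\quad -K\le t\le0,
$$
has rank greater than $2n(K+1)$. For $j=a$ this condition is empty.

Suppose $j>a$ and $E(j-1)$ is standard and regular. Then $Q_j$ is a central extension of $V_j$ by the span of some of the $y_h^t$ with $a<h<j$ and $-K\le t\le0$. This span has dimension at most $n(K+1)$. By Lemma 12, $\omega_j$ is pulled back from $V_j$. So $E(j)$ is standard.

We count the classes in $H^2(V_j)$ for which $E(j)$ is not regular. For such a class, some combination that involves $\beta_j$ has bounded rank. There are $O(1)$ choices for its coefficients. The forms in question depend on $O(\ell)$ coordinates, so there are $p^{O(\ell)}$ possible values of bounded rank for the combination.

These choices determine a form $\sum_tc_t\beta_j^t$ with $(c_t)\ne0$. They therefore determine $\beta_j$, since the shift permutes the pairs of coordinates freely, and so no nonzero polynomial in the shift kills a nonzero form in finitely many coordinates. The form $\beta_j$ determines the class up to $p^{m_j}$ choices.

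Thus the first step at which regularity fails has only $p^{O(\ell)}$ choices. By (4), each of the other $b-1$ steps after step $a$ has at most $p^{a^2\ell^2/2+O(\ell)}$ choices. So the constructions in which regularity ever fails are negligible, and all the others give standard systems.

*The profile is extremal.* Each remaining profile has $\prod_{j>a}p^{\binom{m_j+1}2}$ tuples $\omega$, where $m_j\le m$ for all $j$. If the profile is not extremal, some $m_j$ is at most $m-1$, and the product is at most $p^{M-m}$. ∎

**Proof of Theorem 3.** For the extremal profile, every $V_j$ equals $(\mathbf F_p^a)^{\ell+1}$, and there are $p^M$ tuples $\omega$. The group
$$
\mathcal G=GL_a(\mathbf F_p)\times GL_b(\mathbf F_p)
$$
acts on these tuples by making the same change of basis at every time. Tuples in one orbit give isomorphic systems.

We show that the tuples with nontrivial stabilizer are negligible. Let $(g,h)\in\mathcal G$ be nontrivial. For each of the $\binom{\ell+1}2$ pairs of distinct times in $[-\ell,0]$, the commutator gives a bilinear map $\mathbf F_p^a\times\mathbf F_p^a\to\mathbf F_p^b$. For random $\omega$, these maps are independent and uniform.

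Unless $g$ and $h$ are scalars $\mu$ and $\mu^2$, the pair $(g,h)$ acts nontrivially on the space of such maps. It then fixes a proportion at most $p^{-\binom{\ell+1}2}$ of the tuples. If $(g,h)=(\mu,\mu^2)$ with $\mu\ne1$, then $p$ is odd and the $p$-th power map is a uniformly random linear map. It is fixed only when it is zero, which has probability $p^{-bm}$.

So there are $p^M/|\mathcal G|+O(p^{M-m})$ orbits. By Theorem 13,
$$
e(p^n,\ell)\le p^M/|\mathcal G|+O(p^{M-m}).
$$

By Lemma 10, the tuples that are not rigid are negligible. Suppose two rigid tuples give conjugate group shifts. For the extremal profile, Lemma 11 says that the conjugacy, after a shift, preserves the span of the $x_i^0$ and the span of the $\eta_j^0$. So the two tuples lie in the same orbit. Hence
$$
f(p^n,\ell)\ge p^M/|\mathcal G|-O(p^{M-m}).
$$
Since $f\le e$, the formula follows for both numbers.

The same bounds show that all but a negligible family of conjugacy classes contain some $B_\omega$ with $\omega$ rigid and the profile extremal. This gives property 1. They also show that $e(p^n,\ell)-f(p^n,\ell)=O(p^{M-m})$. So only a negligible family of conjugacy classes can arise from two nonisomorphic elementary systems. This gives property 2. ∎

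## 7. EXAMPLES

**Example 1.** Let $N=4$. Then $a=b=1$, and
$$
f(4,\ell)=2^{(\ell+1)(\ell+2)/2}\bigl(1+O(2^{-\ell})\bigr).
$$
The standard group shifts with extremal profile consist of pairs $(v,w)$ of binary sequences. The product of $(v,w)$ and $(\dot v,\dot w)$ has components
$$
v^t+\dot v^t,\qquad w^t+\dot w^t+\sum_{0\le i\le j\le\ell}c_{ij}\,v^{t-i}\dot v^{t-j},
$$
where $(c_{ij})$ is any triangular binary array. Theorem 3 says that these arrays list almost every conjugacy class, with almost no repetition. For $N=8$, the count is asymptotic to $\frac16\,2^{(\ell+1)(2\ell+3)}$.

**Example 2.** Let $N=p^3$ and let the profile be $(\ell,\ell/2,0)$, with $\ell$ even. In a construction, the second step can have $p^{\ell^2/8+O(\ell)}$ choices, and the third can have $p^{9\ell^2/8+O(\ell)}$. The product suggests $p^{5\ell^2/4+O(\ell)}$ group shifts, but Theorem 1 gives $p^{9\ell^2/8+O(\ell)}$. The reason is Lemma 5. If the second step is not split, the middle generators lie in the Frattini subgroup, and the third step has at most $p^{\ell^2/2+O(\ell)}$ choices.

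**Example 3.** As $n\to\infty$, we have $\frac12\max_aa^2(n-a)\sim\frac2{27}n^3$. Thus the constant of Higman and Sims reappears in $c(p^n)$. Here the fraction $2/3$ describes the division of the generators into long and short ones.

For $N$ not a prime power, we have not determined the term of order $\ell$ in Corollary 2. In particular, for squarefree $N$ we have shown only that $f(N,\ell)\le\exp(O(\ell))$.
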